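# A Note on the Optimal Extension of Binary Margin Bounds to Multiple Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A margin bound for two classes can be extended to $d$ classes by paying for every pair of classes. We determine how much of this price is necessary when each pair measures margins on its own scale. Let $V(\varepsilon)$ bound the logarithm of the covering numbers of the binary problems. Up to universal constants in value and margin, the worst-case multi-class complexity at margin $\gamma$ is $d$ times the geometric mean of $\min\{V(\varepsilon),dV(\gamma)\}$ over $0<\varepsilon<\gamma$. The upper bound holds for every $V$, and the lower bound whenever $\varepsilon V(\varepsilon)$ is non-increasing. For such $V$, linear scaling in $d$ is possible exactly if $\ln V$ is integrable at zero. We apply the result to geometric margins in arbitrary normed spaces. If only one covering number is known, the optimal exponent of $d$ is the one in Erdős's girth problem.

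## 1 Introduction

Dogan, Glasmachers, and Igel [1] turn binary margin bounds into bounds for $d$ classes by summing over the $d(d-1)/2$ pairs of classes. Later analyses depend much more mildly on $d$ (e.g., [2–5]), but they measure the margins of all pairs on one common scale. The sum over pairs does not need a common scale. Each pair may use its own, such as the distance between its two weight vectors (cf. [6]). This matters because the ratio of these distances can be exponential in $d$ [7].

The pairwise decision functions are differences of only $d$ functions, so they cannot vary independently. We ask how much of the sum over pairs is then really needed. If $V(\varepsilon)$ bounds the logarithm of the binary covering numbers, the answer is

$$V_d(\gamma)=d\cdot\exp\left(\frac1\gamma\int_0^\gamma \ln\min\{V(\varepsilon),\,d\,V(\gamma)\}\,\mathrm d\varepsilon\right). \tag{1}$$

This quantity lies between $dV(\gamma)$ and $d^2V(\gamma)$.

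Section 2 fixes the setting. Section 3 proves a risk bound in terms of (1) and a matching lower bound. Section 4 treats linear machines in normed spaces and locates the transition from quadratic to linear scaling.

## 2 Large-margin Classification with Pairwise Scales

Let $Y=\{1,\dots,d\}$ with $d\ge2$, and let $S$ consist of $\ell$ independent examples from a distribution $P$ on $X\times Y$. A function $f:X\to\mathbb R^d$ predicts $\arg\max_c f_c(x)$. The scales of the pairs are given by a metric $r$ on $Y$, and the margin is

$$m_f(x,y)=\min_{c\ne y}\frac{f_y(x)-f_c(x)}{r(y,c)} .$$

The risk is $\mathcal R(f)=P(m_f\le0)$, so ties count as errors. We write $\mathcal R_S^\theta(f)$ for the fraction of $S$ with $m_f\le\theta$. A class $\mathbb F$ has the pairwise classes

$$\mathbb F^{(c,e)}=\left\{\frac{f_c-f_e}{r(c,e)}\;\middle|\;f\in\mathbb F\right\}.$$

Those of [1] correspond to $r(c,e)=2$ for all $c\ne e$. An *$\varepsilon$-cover* of a class on a set of inputs is a set of functions such that each member of the class is within $\varepsilon$ of one of them at all these inputs. We make the usual measurability assumptions.

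The class $\mathbb F$ *shatters $x_1,\dots,x_n$ with margin $\gamma$* if each $x_i$ has two distinct candidate labels such that, for every choice of candidates $y_i$, some $f\in\mathbb F$ satisfies $m_f(x_i,y_i)\ge\gamma$ for all $i$.

Shattering limits every learning algorithm, by a standard argument [8]. For $\ell\ge\max\{n,2\}$, give mass $1/\ell$ to $n-1$ of the inputs and the rest to the last one, and fix the labels at random. Each of the $n-1$ inputs is unseen with probability at least $1/4$. Hence every algorithm has expected error at least $(n-1)/(8\ell)$ on some distribution that $\mathbb F$ separates with margin $\gamma$.

## 3 Extending Bounds Along a Network of Pairs

The difference $f_y-f_c$ telescopes along any walk from $y$ to $c$. It therefore suffices to approximate the pairwise functions on a sparse set of pairs. The errors add up along the walk, so a few heavily used pairs should be approximated much more precisely than the others. We start from the following information on the binary problems.

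**Assumption 1** *There is a non-increasing function $V:(0,\infty)\to[1,\infty]$ such that, for every $\varepsilon>0$ and on any set of at most $2\ell$ inputs, each $\mathbb F^{(c,e)}$ has an $\varepsilon$-cover of size at most $2^{V(\varepsilon)}$.*

We only consider margins $\gamma$ with $V(\gamma)<\infty$.

### 3.1 The Upper Bound

The statistical step is the usual relative deviation argument (see, e.g., [9]). It remains valid if the metric depends on $f$.

**Lemma 1** *Suppose that every list of $2\ell$ examples has a family of at most $2^W$ sublists with the following property: for each $f\in\mathbb F$, one of the sublists contains all examples with $m_f\le0$ and none with $m_f>\theta$. Then, with probability at least $1-\delta$, all $f\in\mathbb F$ satisfy*

$$\sqrt{\mathcal R(f)}\le\sqrt{\mathcal R^\theta_S(f)}+\sqrt{\frac{2W\ln2+2\ln(4/\delta)}{\ell}} . \tag{2}$$

*Proof.* Let $\tau$ be the last term. A function violating (2) has $\mathcal R(f)>\tau^2>1/\ell$. A binomial variable with mean above one reaches its mean with probability above $1/4$ [10]. So with at least this probability, an independent second sample $S'$ has $\mathcal R^0_{S'}(f)\ge\mathcal R(f)$. The sublist belonging to $f$ then contains fractions $p$ of $S$ and $p'$ of $S'$ with $\sqrt{p'}>\sqrt p+\tau$. This implies $p'-p>\tau\sqrt{p+p'}$.

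Fix the $2\ell$ examples and a sublist, and swap the $i$-th members of $S$ and $S'$ independently at random. Then $p+p'$ is constant, and $\ell(p'-p)$ is a sum of at most $\ell(p+p')$ independent signs. By Hoeffding's inequality, $p'-p>\tau\sqrt{p+p'}$ has probability at most $\exp(-\ell\tau^2/2)$. Thus (2) fails with probability at most $4\cdot2^W\exp(-\ell\tau^2/2)=\delta$. □

A *network* is a finite list of pairs $a=\{c,e\}$, possibly with repetitions. Each entry has a length $r_a=r(c,e)$, a tolerance $\varepsilon_a>0$, and a weight $\varepsilon_ar_a$. The *cost* of the network is $\sum_aV(\varepsilon_a)$. It has *accuracy* $\Lambda$ if any two classes $c,e$ are joined by a walk of weight at most $\Lambda\,r(c,e)$.

**Lemma 2** *Under Assumption 1, a network of accuracy $\Lambda$ and cost at most $W$ yields (2) with $\theta=2\Lambda$. Moreover, if $n\le2\ell$ inputs are shattered with a margin larger than $\Lambda$, then $n\le W$.*

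*Proof.* Fix the inputs. Orient each entry $a$ and fix an $\varepsilon_a$-cover of its pairwise class. Encode $f$ by the tuple $(g_a)$ of approximating cover elements. There are at most $2^W$ codes. Fix a walk of weight at most $\Lambda r(y,c)$ for each $y\ne c$, and set

$$h_{yc}=\frac1{r(y,c)}\sum_{a\in\text{walk}}\pm\,r_a\,g_a ,$$

with signs given by the direction of traversal. By telescoping, $h_{yc}$ is within $\Lambda$ of $(f_y-f_c)/r(y,c)$.

The examples with $\min_{c\ne y}h_{yc}(x)\le\Lambda$ form a sublist as in Lemma 1, and this sublist depends only on the code. Two functions with the same code cannot give one input different labels with margins above $\Lambda$. Hence $2^n\le2^W$. □

The two known approaches are special networks. The complete graph reaches accuracy $\gamma$ at cost $\binom d2V(\gamma)$, which is the sum over pairs. A star with one common tolerance reaches it at cost $(d-1)V(\gamma r_{\min}/(2r_{\max}))$, where $r_{\min}$ and $r_{\max}$ are the extreme distances.

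The next construction avoids both losses. It uses nested nets [11] and the ball growing method known from graph spanners [12, 13]. Encoding a point set by displacements along a hierarchy also appears in metric compression [14]. The additional observation is that the inner layers of a growing ball are geometrically small, so their edges can be given small tolerances cheaply.

**Lemma 3** *Let $D\ge2$ and $k=\lceil\log_Dd\rceil$. For every metric $r$ there are lists of pairs $H_0,\dots,H_{k-1}$ with $|H_j|\le9dD^{1-j}$ and the following property. Any two classes $c,e$ are joined by a walk in which, for each $j$, the steps taken from $H_j$ have total length at most $10\,r(c,e)$.*

*Proof.* Put $Y_s=Y$ for all sufficiently negative integers $s$. Inductively, let $Y_s$ be a maximal subset of $Y_{s-1}$ with pairwise distances above $2^s$. Join each point of $Y_{s-1}\setminus Y_s$ to a parent in $Y_s$ at distance at most $2^s$, and put these $d-1$ pairs into $H_0$. Following parents leads from any class $c$ to some $c_s\in Y_s$ along a path of length at most $2^{s+1}$.

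Let $G_s$ be the graph joining points of $Y_s$ at distance at most $2^{s+3}$, and let $Z_s$ be its set of non-isolated vertices. Each point of $Z_s\cap Y_{s+4}$ has a neighbor outside $Y_{s+4}$, and no two such points share a neighbor. Hence $|Z_s|\le2|Y_s\setminus Y_{s+4}|$, and

$$\sum_s|Z_s|\le8d. \tag{3}$$

For each $s$, start with $U=Z_s$ and repeat the following until $U$ is empty. Pick $z\in U$, and let $B_i$ be the set of vertices within $i$ steps of $z$ in the subgraph of $G_s$ induced by $U$. Let $\rho\ge0$ be minimal with $|B_{\rho+1}|\le D|B_\rho|$. Then

$$|B_i|\le D^{i-\rho}|B_\rho|\qquad(0\le i\le\rho+1).$$

Also $\rho\le k-1$, because $\rho\ge1$ implies $d\ge|B_\rho|>D^\rho$. Take a breadth-first tree of $B_{\rho+1}$ rooted at $z$, and put its edges between depths $i-1$ and $i$ into $H_{\rho+1-i}$. Then remove $B_\rho$ from $U$.

One such step adds at most $D^{1-j}|B_\rho|$ pairs to $H_j$. For fixed $s$ the removed sets partition $Z_s$, so (3) gives the size bound.

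Given $c\ne e$, choose $s$ with $2^{s+1}<r(c,e)\le2^{s+2}$. The paths to $c_s$ and $e_s$ have total length below $2r(c,e)$, and $r(c_s,e_s)\le2^{s+3}$. If $c_s=e_s$, we are done. Otherwise these points are adjacent in $G_s$. When the first of them is removed, both belong to the current tree. Connecting them through its root uses at most two edges from each $H_j$, each of length below $4r(c,e)$. □

**Theorem 1** *Under Assumption 1, for every metric $r$ there is a network of accuracy $40\gamma$ and cost at most $62\,V_d(\gamma)$. Consequently, with probability at least $1-\delta$, all $f\in\mathbb F$ satisfy*

$$\sqrt{\mathcal R(f)}\le\sqrt{\mathcal R_S^{80\gamma}(f)}+\sqrt{\frac{86\,V_d(\gamma)+2\ln(4/\delta)}{\ell}} .$$

*Proof.* Apply Lemma 3 with

$$D=\max\left\{2,\ \frac{V_d(\gamma)}{dV(\gamma)}\right\}.$$

For $1\le j<k$, let $t_j$ be the length of the initial interval of $(0,\gamma)$ on which $V(\varepsilon)>V(\gamma)D^{j/2}$. Since $k-1<\log_Dd$, a given $\varepsilon$ lies in at most $2\log_D\min\{V(\varepsilon)/V(\gamma),d\}$ of these intervals. Integrating over $\varepsilon$ and using (1) gives $\sum_jt_j\le2\gamma$.

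Give $H_0$ the tolerance $\varepsilon_0=\gamma$, and give $H_j$ the tolerance $\varepsilon_j=t_j+\gamma/k$ for $j\ge1$. These tolerances sum to at most $4\gamma$, so the network has accuracy $40\gamma$. As $V(\varepsilon_j)\le V(\gamma)D^{j/2}$, its cost is at most

$$9\,dD\,V(\gamma)\sum_{j\ge0}D^{-j/2}\le31\,dD\,V(\gamma)\le62\,V_d(\gamma).$$

Lemma 2 gives the risk bound. □

### 3.2 The Bound Cannot Be Improved

For the lower bound we attach independent binary problems to the edges of a graph. Each problem is spread over the graph so that it barely affects the other pairs. As in lower bounds for metric embeddings [15], this is made possible by the absence of short cycles.

**Lemma 4** *Let $r$ be the path metric of a connected graph $G=(Y,E)$, and let $N\ge1$ be an integer. For each edge $a=\{u_a,v_a\}$, let $\psi_a:Y\to\mathbb R$ be $s$-Lipschitz with $\psi_a(u_a)-\psi_a(v_a)=s>0$. Then some class $\mathbb F$ shatters $X=E\times\{1,\dots,N\}$ with margin $s$, and for every $\varepsilon>0$ each $\mathbb F^{(c,e)}$ has an $\varepsilon$-cover on $X$ of size at most*

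$$2^{N\cdot|\{a\,:\,|\alpha_a|>\varepsilon\}|},\qquad\text{where}\quad\alpha_a=\frac{\psi_a(c)-\psi_a(e)}{r(c,e)} .$$

*Proof.* Write $r(c,a)=\min\{r(c,u_a),r(c,v_a)\}$. Let $\mathbb F$ consist of the functions

$$f^\sigma_c(a,i)=\sigma(a,i)\,\psi_a(c)-4s\,r(c,a),\qquad\sigma\in\{\pm1\}^X. \tag{4}$$

At the input $(a,i)$ we have $f^\sigma_{u_a}-f^\sigma_{v_a}=\sigma(a,i)s$. For $y\in a$ and $c\notin a$ we have $r(y,c)\le2r(c,a)$, and therefore

$$f^\sigma_y-f^\sigma_c\ge4s\,r(c,a)-s\,r(y,c)\ge s\,r(y,c).$$

This proves the shattering. A member of $\mathbb F^{(c,e)}$ is a fixed function plus $\sigma(a,i)\alpha_a$. Omitting the latter term wherever $|\alpha_a|\le\varepsilon$ gives the cover. □

**Theorem 2** *Let $V:(0,\infty)\to[1,\infty]$ be non-increasing with $3\le V(\gamma)<\infty$, and let $\varepsilon V(\varepsilon)$ be non-increasing on $(0,\gamma]$. For every $d\ge2$ there are a metric $r$ and a class $\mathbb F$ that satisfies Assumption 1 for all $\ell$ and shatters at least $V_d(\gamma)/144$ inputs with margin $\gamma/8$.*

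*Proof.* Set

$$s=s_0=\gamma/8,\qquad M=V(\gamma/2),\qquad N=\lfloor M/3\rfloor\ge M/6,\qquad Q=\frac{V_d(\gamma)}{dM}\le d .$$

We construct $G$ and $\psi_a$ as in Lemma 4 such that $|E|\ge Qd/24$ and, for all $c\ne e$ and all $\varepsilon>0$,

$$N\sum_{a\in E}\big(|\alpha_a|-\varepsilon/2\big)_+\le\frac{\varepsilon V(\varepsilon)}2 . \tag{5}$$

This suffices. The first property gives $N|E|\ge V_d(\gamma)/144$, and (5) gives $N|\{a:|\alpha_a|>\varepsilon\}|\le V(\varepsilon)$.

The number $\alpha_a$ is the average increment of $\psi_a$ along a shortest path between $c$ and $e$. By convexity, we need to check (5) only when $\{c,e\}$ is an edge.

*Case $Q<8$.* Let $G$ be a path, so $|E|=d-1\ge Qd/24$. Let $\psi_a$ equal $s$ on the component of $u_a$ in $G-a$, and zero elsewhere. Only $a=\{c,e\}$ contributes to (5), and only if $\varepsilon<2s$. Its contribution is at most $Ns\le sV(2s)\le\varepsilon V(\varepsilon)/2$.

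*Case $Q\ge8$.* Put $h=\lfloor\log_Qd\rfloor+1\ge2$ and $\Delta=\lfloor Q/4\rfloor\ge\max\{2,Q/6\}$. We build $G$ greedily, in the manner of Erdős and Sachs [16]. Start from a path through all vertices. Add edges as long as possible while keeping all degrees at most $\Delta$ and all cycles longer than $h$.

In the final graph, any two vertices of degree below $\Delta$ have distance at most $h-1$. So there are at most $2\Delta^{h-1}\le d/2$ of them, and $|E|\ge\Delta d/4\ge Qd/24$.

For $1\le j\le h$, let $t_j$ be the length of the initial interval of $(0,\gamma/2)$ on which $V(\varepsilon)>MQ^j$. By (1), the function

$$\lambda(\varepsilon)=\log_Q\frac{\min\{V(\varepsilon),dV(\gamma)\}}{MQ}$$

has integral zero over $(0,\gamma)$. It is at most $-1$ on $(\gamma/2,\gamma)$. It is below $h$ everywhere, because $MQ\ge V(\gamma)$. A point $\varepsilon<\gamma/2$ lies in the $j$-th interval whenever $j-1<\lambda(\varepsilon)$, and hence in at least $\lambda(\varepsilon)$ of the intervals. It follows that $\sum_jt_j\ge\gamma/2$.

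We can thus choose numbers $0\le s_j\le t_j/4$ with $s_1+\dots+s_h=s$. They satisfy $V(2s_j)\ge MQ^j$ whenever $s_j>0$, and this also holds for $j=0$. Define

$$\psi_a(c)=\sum_{j\,:\ \operatorname{dist}_{G-a}(u_a,c)<j\le h}s_j .$$

Then $\psi_a(u_a)=s$. Since all cycles are longer than $h$, we have $\psi_a(v_a)=0$.

Fix an edge $\{c,e\}$. For $a=\{c,e\}$ we have $|\alpha_a|=s_0$. For any other $a$, the value $\alpha_a$ vanishes unless the distances of $c$ and $e$ from $u_a$ in $G-a$ are $j-1$ and $j$, in some order, for some $1\le j\le h$. In that case $|\alpha_a|=s_j$. In particular, each $\psi_a$ is $s$-Lipschitz.

For a given $j$ there are at most $2\Delta^j$ such edges $a$, because each is the last edge of a walk of $j$ steps from $c$ or $e$. If $2s_j>\varepsilon$, then

$$2s_jMQ^j\le2s_jV(2s_j)\le\varepsilon V(\varepsilon).$$

Hence the left side of (5) is at most

$$N\sum_{j\,:\,2s_j>\varepsilon}2\Delta^js_j\le\frac NM\,\varepsilon V(\varepsilon)\sum_{j\ge0}4^{-j}\le\frac49\,\varepsilon V(\varepsilon).\qquad\square$$

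For a classifier without margin errors, Theorem 1 bounds the risk by $O((V_d(\gamma)+\ln(1/\delta))/\ell)$. By Theorem 2 and Section 2, no algorithm can guarantee a smaller order than $V_d(\gamma)/\ell$ once the margin is reduced by a universal factor.

## 4 Examples: Normed Spaces and the Number of Classes

### 4.1 A Bound for Geometric Margins

Consider linear machines $f_c=\langle w_c,\phi(\cdot)\rangle+b_c$. The weight vectors $w_c$ are distinct elements of a normed space, $\phi$ maps into its dual, and the offsets $b_c$ are unrestricted. The choice $r(c,e)=\|w_c-w_e\|$ gives the *geometric margin*. When positive, it is the distance of $\phi(x)$ from the decision boundary.

Now the metric is learned from the data. This has little effect on the bound.

**Theorem 3** *Suppose that the unit ball $\{\langle w,\phi(\cdot)\rangle:\|w\|\le1\}$ has covers as in Assumption 1, and that $V(\gamma)\ge\log_2(\ell d)$. With probability at least $1-\delta$, every linear machine satisfies*

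$$\sqrt{\mathcal R(f)}\le\sqrt{\mathcal R_S^{160\gamma}(f)}+\sqrt{\frac{C\,V_d(\gamma)+2\ln(4/\delta)}{\ell}}$$

*with respect to its geometric margin, where $C$ is a universal constant.*

*Proof.* The numbers $D\le d$ and $\varepsilon_j$ in Theorem 1 do not depend on the metric. Pad each $H_j$ to exactly $\lfloor9dD^{1-j}\rfloor$ entries, which preserves the cost bound. The network then has a fixed number $m\le18dD$ of entries. On $2\ell$ given examples there are at most $d^{2m}$ networks and at most $2^{62V_d(\gamma)}$ codes $(g_a)$, where $g_a$ is taken from the $\varepsilon_a$-cover of the unit ball.

Next we count the walks. Round each weight $\varepsilon_ar_a$ up to a power of two, and use shortest paths for the rounded weights, with a fixed rule for ties. The path from $y$ to $c$ has true weight at most $80\gamma\,r(y,c)$.

All these paths are determined by the order of the rounded weights together with the differences of consecutive exponents, truncated at $m$. To see this, cut the sorted list into groups at the differences of size at least $m$. Within a group all ratios are known. A nonzero difference of two subset sums within a group is at least the smallest weight of the group, which exceeds the total of all lower groups. So every comparison of two paths is determined, and there are at most $(m+1)^{2m}$ path systems.

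Fix a network, a code, and a path system. Select an example $(x,y)$ if, for some $c\ne y$,

$$b_y-b_c+\sum_{a\in\text{path}(y,c)}r_a\big(\pm g_a(x)-\varepsilon_a\big)\le0 .$$

The left side lies between $f_y(x)-f_c(x)-160\gamma\,r(y,c)$ and $f_y(x)-f_c(x)$. So the selected examples form a sublist as in Lemma 1.

The selection is decided by fewer than $2\ell d$ homogeneous linear inequalities in the $m+d$ variables $r_a$ and $b_c$. By Sauer's lemma it has at most $(2\ell d)^{m+d}$ outcomes. Lemma 1 therefore applies with

$$W=62V_d(\gamma)+O\big(dD\log(\ell d)\big).$$

This is $O(V_d(\gamma))$, since $dD\,V(\gamma)\le2V_d(\gamma)$. □

**Corollary 1** *If $V(\varepsilon)\le V(\gamma)(\gamma/\varepsilon)^p$ on $(0,\gamma]$, then Theorems 1 and 3 hold with $\exp(p)\,d\,V(\gamma)$ in place of $V_d(\gamma)$.*

*Proof.* The mean of $p\ln(\gamma/\varepsilon)$ over $(0,\gamma)$ is $p$. □

For polynomial $V$, the sum over all pairs is thus replaced by a constant number of binary problems per class. The table lists standard binary bounds and the resulting complexity terms for geometric margins, for $\varepsilon,\gamma\le1$ and up to constant factors. In each case $V$ is first raised to at least $\log_2(\ell d)$.

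| Setting | $V(\varepsilon)$ | Complexity term |
|---|---|---|
| Hilbert space, features of norm at most one [17] | $\varepsilon^{-2}\log(2\ell/\varepsilon)$ | $d\gamma^{-2}\log(\ell d/\gamma)$ |
| $1$-norm, features in $[-1,1]^n$ (by Maurey's sampling argument) | $\varepsilon^{-2}\log(2\ell)\log(2n)$ | $d\gamma^{-2}\log(\ell d)\log(2n)$ |
| Hölder norm of order $\beta$ on $[0,1]^n$, with $n,\beta$ fixed [18] | $\varepsilon^{-n/\beta}$ | $d(\gamma^{-n/\beta}+\log(\ell d))$ |

In Hilbert space, nearly linear scaling can also be obtained by random projection. Theorem 3 needs no such structure. Over all norms it is again optimal.

**Theorem 4** *In Theorem 2, assume in addition that $V(\varepsilon)\ge(\gamma/\varepsilon)^2\log_2^2d$ on $(0,\gamma]$. Then there is a normed space whose unit ball has covers as in Assumption 1 for all $\ell$, and whose linear machines shatter at least $V_d(\gamma)/144$ inputs with geometric margin $\gamma/C$. Here $C$ is a universal constant.*

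*Proof.* Let $\mathcal G$ be the convex hull of all pairwise classes from Theorem 2. It is symmetric, and its members are bounded by $5s<\gamma$. We have $\mathcal G\subseteq\mathcal G_1+\mathcal G_2$, where $\mathcal G_1$ and $\mathcal G_2$ are the convex hulls of the normalized differences of the first and second terms of (4), respectively. Let $\varepsilon\le\gamma$ with $V(\varepsilon)<\infty$.

By convexity, each $g\in\mathcal G_1$ satisfies (5) with $\max_i|g(a,i)|$ in place of $|\alpha_a|$. Hence the integers $z_a=\lfloor\max_i|g(a,i)|/\varepsilon\rfloor$ sum to at most $V(\varepsilon)/N$. There are at most $d^{2V(\varepsilon)/N}$ such vectors $z$. For each of them, rounding $g$ towards zero to multiples of $\varepsilon$ has at most $\prod_a(2z_a+1)^N\le3^{V(\varepsilon)}$ outcomes. Since $N\ge(\log_2^2d)/6$, this gives an $\varepsilon$-cover of $\mathcal G_1$ of size $2^{O(V(\varepsilon))}$.

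The set $\mathcal G_2$ has fewer than $d^2$ generators. They are bounded by $\gamma/2$ and depend only on the edge $a$. Following Maurey, draw $q=\lceil(\gamma/\varepsilon)^2\ln d\rceil$ generators according to the coefficients of a convex combination. By Hoeffding's inequality and $|E|<d^2/2$, their average is within $\varepsilon$ of the combination on all edges with positive probability. This gives an $\varepsilon$-cover of size $d^{2q}=2^{O(V(\varepsilon))}$.

So $\mathcal G$ has a $2\varepsilon$-cover of size at most $2^{C_0V(\varepsilon)}\le2^{V(\varepsilon/C_0)}$, for a universal $C_0\ge1$. For $\varepsilon>\gamma$ one function suffices. Take $\mathcal G/(2C_0)$ as the unit ball of its span, and let $\phi(x)$ be evaluation at $x$. The weight vectors $w_c=(f^\sigma_c-f^\sigma_1)/(2C_0)$ are distinct by the proof of Lemma 4, and $\|w_c-w_e\|\le r(c,e)$. They shatter $X$ with geometric margin $\gamma/(16C_0)$. □

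### 4.2 Quadratic vs. Linear Scaling

Formula (1) gives an exact criterion for linear scaling. Since $V$ is already a logarithm, it is a condition on the double logarithm of the covering numbers.

**Corollary 2** *Let $V$ be as in Theorem 2, and consider all metrics and all classes that satisfy Assumption 1 for every $\ell$. The largest number of shattered inputs is $O(d)$ at every fixed margin if and only if*

$$\int_0^\gamma\ln V(\varepsilon)\,\mathrm d\varepsilon<\infty .$$

*Proof.* If the integral is finite, then $V_d(\gamma')/d$ is bounded in $d$ for each $\gamma'\le\gamma$, and Theorem 1 and Lemma 2 apply. Otherwise $V_d(\gamma)/d\to\infty$ by monotone convergence, and Theorem 2 applies. □

At the other extreme, suppose that a covering number is known at only one scale. Constant factors in the margin then change the exponent of $d$, and we can find the thresholds exactly. Let $\operatorname{ex}_t(d)$ be the largest number of edges of a simple graph on $d$ vertices with no cycle of length at most $t+1$.

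**Theorem 5** *Let $B\ge t\ge1$ be integers and let $t\varepsilon<\gamma\le(t+1)\varepsilon$. Consider all metrics and all classes whose pairwise classes have $\varepsilon$-covers of size at most $2^B$ on $X$. The largest number $n$ of inputs shattered with margin $\gamma$ satisfies*

$$\lfloor B/t\rfloor\operatorname{ex}_t(d)\le n\le B\operatorname{ex}_t(d).$$

*Proof.* For the upper bound we use the greedy spanner construction [19]. Scan the pairs by increasing length, and keep a pair unless its ends are already joined by a path of at most $t$ kept pairs. The result has no cycle of length at most $t+1$. With all tolerances equal to $\varepsilon$ it has accuracy $t\varepsilon<\gamma$, so Lemma 2 applies.

For the lower bound, let $G$ attain $\operatorname{ex}_t(d)$. It is connected by maximality. Apply Lemma 4 with $N=\lfloor B/t\rfloor$, $s=\gamma$, and

$$\psi_a(c)=\gamma\left(1-\frac{\operatorname{dist}_{G-a}(u_a,c)}{t+1}\right)_+ .$$

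If $r(c,e)\ge t+1$, then $|\alpha_a|\le\gamma/(t+1)\le\varepsilon$ for all $a$. Otherwise the same holds for all $a$ outside a fixed shortest path from $c$ to $e$, which has at most $t$ edges. The covers therefore have size at most $2^{Nt}\le2^B$. □

For $\varepsilon<\gamma\le2\varepsilon$ we get exactly $n=\binom d2B$, so the sum over all pairs is attained. For fixed $t$, the known values of $\operatorname{ex}_t$ (see [20]) give the following orders.

| $\gamma/\varepsilon$ | $(1,3]$ | $(3,5]$ | $(5,7]$ | $(9,11]$ |
|---|---|---|---|---|
| order of $n/B$ | $d^2$ | $d^{3/2}$ | $d^{4/3}$ | $d^{6/5}$ |

The statement that the order is $d^{1+1/\lceil t/2\rceil}$ for every $t$ is equivalent to Erdős's girth conjecture.

## 5 Discussion

The price of extending a binary bound is set by how fast the binary complexity grows at scales below the margin. Without information on those scales, the sum over all pairs in [1] can be necessary. With polynomial growth, a constant number of binary problems per class suffices, however different the scales of the pairs are. Unequal tolerances are what makes this possible: the greedy spanner with one common tolerance gives $O(d\,V(\gamma/\log d))$, which loses a factor $\log^pd$ against Corollary 1.

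The optimality has three limitations. It holds up to a universal factor in the margin, which we have not optimized. It concerns the worst metric, and particular metrics can be cheaper, as the star shows for a constant one. Finally, Theorem 2 requires $\varepsilon V(\varepsilon)$ to be non-increasing. We do not know whether the cheapest network gives the correct order for each individual metric.
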